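# On the objective mismatch of the contrastive loss in molecular retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecules are commonly identified from tandem mass spectra by ranking database candidates against a learned representation of the spectrum. Losses that reward fingerprint accuracy are known to be misaligned with this task, and the contrastive loss is the recommended replacement. We show that the contrastive loss has a mismatch of its own, which can be total. For every large embedding dimension $d$, we construct a problem with at most $d^3$ candidates per spectrum on which the Bayes hit rate is at least 99%, yet every model with near-minimal contrastive loss has a hit rate of at most 1%. This holds with unlimited data and unrestricted encoders, although two dimensions suffice to represent the Bayes rule. Fixing the temperature $\tau$ instead of learning it can prevent the failure. For candidate sets of size at most $l$, where $l\ge d^3$, we prove that the worst-case regret of the global minimizer is $\Theta(\min\{1,\tau\ln l+1/(\tau d)\})$. At the best temperature, a single model is within $O(\sqrt{\ln l/d})$ of Bayes-optimal for hit rate, Tanimoto similarity, cosine similarity and bitwise accuracy.

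## 1 Introduction

A tandem mass spectrum rarely determines the molecule that produced it. Molecular retrieval methods therefore score a set of database candidates and return the best ones. One family of methods predicts a binary fingerprint and compares it with the candidates. Another embeds spectra and molecules in a common $d$-dimensional space and trains both encoders with a contrastive loss.

De Waele et al. [1] showed that the Bayes-optimal decisions for fingerprint similarity and for retrieval can differ, and observed a Pareto front between the two metrics. They recommend the contrastive loss when retrieval is the goal. The justification is that this loss is a cross-entropy over the candidates, so its minimizer over *all* score functions ranks them by posterior probability. Embedding models, however, only produce score matrices of rank at most $d$. We ask whether the contrastive loss selects a good retriever among those.

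**Related work.** Cross-entropy and contrastive losses are consistent when the scores are unrestricted [2, 3]. Work on the softmax bottleneck and on embedding-based retrieval asks what rank-$d$ scores can *represent* [4–7], and finds that the rank does not limit top-1 decisions. Guarantees for what the loss *selects* in finite dimension have relied on structural assumptions such as spectral decay [8]. Appendix A contains a longer discussion and credits the techniques we use.

We determine the worst-case retrieval regret of global minimizers of the contrastive loss without such assumptions. First, we show that the mismatch can be as large as possible when the temperature or the embedding norms are learned (Theorem 3.1). On the same problems, Tanimoto-optimal fingerprints retrieve optimally, which reverses the ordering of losses observed in [1]. Second, we show that a suitable fixed temperature makes one contrastive model nearly optimal for all metrics of [1] at once (Theorem 3.2). Third, we prove that this guarantee is tight up to a constant factor at every temperature, once candidate sets are polynomially larger than $d$ (Theorem 3.3). The lower bounds hold for every global minimizer, so they describe the objective and cannot be removed by better optimization.

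## 2 Problem setting and state-of-the-art

### 2.1 Embedding-based molecular retrieval

A *retrieval problem* is a distribution of a pair $(X,Y)$, where the spectrum $X$ and the molecule $Y$ take finitely many values. Every spectrum $x$ has positive probability and a candidate set $\mathcal C(x)$ of size at most $l$. As in [1], the posterior $p_x(c)=\mathbb P(Y=c\mid X=x)$ is supported on $\mathcal C(x)$.

A *$d$-dimensional model* consists of a temperature $\tau>0$ and arbitrary maps $f$ and $g$ that send spectra and molecules, respectively, to $\mathbb R^d$. It ranks candidates by $\langle f(x),g(c)\rangle$, with ties broken uniformly at random. Its hit rate HR@$k$ is the probability that $Y$ is among the first $k$ candidates. A model is *normalized* if all $f(x)$ and $g(c)$ are unit vectors. Normalized models are the "Emb-Cos" models of [1] with unrestricted encoders.

The *regret* of a decision rule under a utility is the expected utility of the Bayes-optimal rule minus that of the given rule. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

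### 2.2 The contrastive loss

A model defines a distribution on each candidate set and a population loss:
$$
q_x(c)=\frac{\exp(\langle f(x),g(c)\rangle/\tau)}{\sum_{c'\in\mathcal C(x)}\exp(\langle f(x),g(c')\rangle/\tau)},\qquad L=\mathbb E[-\ln q_X(Y)].
$$
Its *excess loss* is $L-H(Y\mid X)=\mathbb E\,\mathrm{KL}(p_X\|q_X)$, where $H$ denotes entropy.

For any utility, the *plug-in decision* maximizes the expected utility under $q_x$. For HR@$k$ this is the ranking above. For Tanimoto similarity, cosine similarity and bitwise accuracy it is a vector in $\{0,1\}^m$, computed from $q_x$ and the $m$-bit fingerprints of the candidates.

## 3 Theoretical analysis of the contrastive loss

### 3.1 Bayes-risk analysis

Two observations delimit the question.

**Two dimensions represent the Bayes rule.** Place the molecules at distinct points of the unit circle, and let $f(x)$ be the position of the most probable candidate. This model has zero HR@1 regret. For $d\ge2$, any HR@1 regret of a global minimizer is therefore caused by the choice of loss.

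**Small candidate sets are harmless.** If $l\le d+1$, place the molecules in general position. An unnormalized model can then produce any logits on any candidate set, up to an additive constant. The infimum of the excess loss is zero, and by Pinsker's inequality the regret vanishes along every minimizing sequence.

**Illustrative example.** Failure is easy to produce when $g$ is frozen to a fingerprint, as in the "Fp-Cos" model of [1]. Let $c_0=(1^n,0^n)$ and $c_{n+1}=(0^n,1^n)$. For $1\le i\le n$, obtain $c_i$ from $c_0$ by moving bit $i$ to position $n+i$. With $l=n+2$, put posterior $1-3/l$ on $c_0$ and $3/l$ on $c_{n+1}$. If $z_i$ is the logit of $c_i$ minus that of $c_0$, the loss is
$$
\ln\Big(1+\sum_{i=1}^n e^{z_i}+e^{\sum_{i=1}^n z_i}\Big)-\frac3l\sum_{i=1}^n z_i .
$$
This function is convex, and all its partial derivatives at $z=0$ equal $-1/l$. A small positive $z$ thus beats every $z\le0$, and no minimizer ranks $c_0$ first.

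A learned $g$ escapes this example by moving a single molecule. A lower bound for learned embeddings has to exclude every such rearrangement.

### 3.2 Regret analysis

Our main result shows that a learned embedding can be forced into the worst possible behavior.

**Theorem 3.1 (Total mismatch).** *For every $\delta\in(0,\frac12)$ and every integer $k\ge1$ there are constants $C$ and $d_0$ such that, for each $d\ge d_0$, some retrieval problem with $l\le d^3$ has the following properties.*

*(a) Every spectrum has a candidate with posterior probability at least $1-\delta$.*

*(b) For each $\tau\le1/(d\ln d)$, some normalized $d$-dimensional model has excess loss at most $C$.*

*(c) Every $d$-dimensional model with excess loss at most $(\ln d)/C$ has $\mathrm{HR@}k\le\delta$. This includes unnormalized models and all temperatures.*

The proof is in Appendices B and C. By (b) and (c), for large $d$ every near-minimizer has hit rate at most $\delta$. This holds whether we minimize over unnormalized models, over normalized models with a learned temperature, or at a fixed temperature below $1/(d\ln d)$. A hit rate above $\delta$ costs $\Omega(\ln d)$ nats, a constant fraction of the loss of uniform guessing.

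In contrast, similarity losses are optimal on these problems, for any assignment of distinct nonzero fingerprints. Indeed, Hamming and Tanimoto distances are metrics. If $c_\star$ has posterior $p_\star>\frac12$, the triangle inequality gives
$$
\mathbb E[\operatorname{dist}(\hat y,Y)-\operatorname{dist}(c_\star,Y)\mid x]\ge(2p_\star-1)\operatorname{dist}(\hat y,c_\star),
$$
so the Bayes-optimal fingerprint is that of $c_\star$.

In the construction, each candidate set has a few *head* molecules, one of which is almost certainly correct, and a long tail of improbable molecules. The tail lies close to a hyperplane that depends on the spectrum. We prove that fitting the tail and its offset from the heads, even roughly, uses all $d$ dimensions. No direction is left to indicate which head is correct. The main difficulty is that the count must be exact, since a constant number of spare dimensions would solve the retrieval task.

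The next result shows that a fixed temperature protects against this failure.

**Theorem 3.2 (One model for all metrics).** *Fix a retrieval problem, $d\ge2$ and $\tau>0$. Let $(f,g)$ be a local or global minimizer of $L$ among normalized models at temperature $\tau$, and put*
$$
\Delta=\tau\big(\mathbb E\,H(q_X)-L\big)+\frac{2(1+\tau)}{\tau(d-1)}\ \le\ \tau\ln l+\frac{2(1+\tau)}{\tau(d-1)} .
$$
*Then the HR@$k$ regret is at most $\sqrt{2k}\,\Delta$ for every $k$. For every choice of fingerprint, the plug-in decisions for Tanimoto similarity, cosine similarity and bitwise accuracy each have regret at most $\sqrt2\,\Delta$.*

The proof, in Appendix D, adapts an argument of Mei et al. [9]. The bound involves neither the similarity band of [1] nor the fingerprint length, and the fingerprint may be chosen after training. The quantity $\Delta$ can be estimated from labeled spectra without knowing the posterior.

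The two theorems apply to the same problems. On those of Theorem 3.1, choosing $\tau$ to minimize the loss gives a hit rate of at most $\delta$. Fixing $\tau=(d\ln l)^{-1/2}$ gives a hit rate of at least $1-\delta-O(\sqrt{\ln d/d})$.

Finally, both terms of $\Delta$ are necessary. For a given problem, take the smallest HR@1 regret among the global minimizers of $L$ over normalized $d$-dimensional models at temperature $\tau$. Let $\mathcal R(d,\tau,l)$ be the supremum of this quantity over all problems with candidate sets of size at most $l$.

**Theorem 3.3 (Worst-case regret of global minimizers).** *There are absolute constants $C$ and $d_0$ such that, for all $d\ge d_0$, $l\ge d^3$ and $\tau>0$,*
$$
\frac1C\min\Big\{1,\ \tau\ln l+\frac1{\tau d}\Big\}\ \le\ \mathcal R(d,\tau,l)\ \le\ C\min\Big\{1,\ \tau\ln l+\frac1{\tau d}\Big\}.
$$
*Moreover, $\mathcal R(d,\tau,l)\to1$ whenever $d\to\infty$, $l\ge d^3$ and $\tau d\to0$.*

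Appendix E contains the proof. In particular, the best guarantee available at any fixed temperature has order $\min\{1,\sqrt{\ln l/d}\}$. At high temperature the tail exhausts the norm of the embeddings, and at low temperature it exhausts their dimensions.

## 4 Discussion

The recommendation of [1] to train retrievers with a contrastive loss is sound when the temperature satisfies $1/d\ll\tau\ll1/\ln l$. For large candidate sets, this is exactly the range in which the worst-case regret vanishes. Theorem 3.1 also supports their practice of tuning $\tau$ on hit rate, since tuning it on the loss can destroy retrieval.

Theorem 3.2 bears on their Pareto front. The best decisions for similarity and for retrieval do differ, but they do not require different models. One contrastive model nearly attains both optima if its distribution $q_x$ is decoded separately for each metric. For cosine similarity, this decoding has the closed form given in [1, Theorem 3.1]. For Tanimoto similarity, an approximate maximizer can be used, and its optimization error adds to the bound.

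Our results concern population losses and unrestricted encoders. The hard problems are synthetic, their databases may be exponentially large in $d$, and the constants that come from Appendix B are not explicit. The lower bounds need candidate sets much larger than $d$, so they do not contradict the experiments of [1], which use at most 256 candidates. We do not know where between $l=d+1$ and $l=d^3$ total mismatch first becomes possible, or whether the factor $\sqrt k$ in Theorem 3.2 is optimal.

## A Related work

**Failures of surrogate losses.** Convex surrogates can fail badly for linear classifiers on fixed features [10, 11], and the example in Section 3.1 is of that kind. In Theorem 3.1 both encoders are free, so the data distribution must force the bad geometry. Studies of feature suppression show that contrastive learning can discard features needed for a separate downstream task, and identify temperature and dimension as factors [12, 13]. Here the discarded information is the identity of the training label, and evaluation uses the training distribution. Bangachev et al. [7] observe experimentally that the softmax contrastive loss needs more dimensions than representability requires. Their criterion is exact separation of a relevance matrix, whereas ours is Bayes regret.

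**Techniques.** The random tangent direction in Appendix D comes from Mei et al. [9], who built on Montanari [14] and treated objectives that are linear in a Gram matrix. We add the curvature term of the softmax and an entropy identity. Passing from small residual correlations to many utilities at once follows the outcome-indistinguishability approach [15]. Błasiok et al. [16] derive related guarantees from loss minimization for most network sizes. The normalization in Appendix B is a Maronna-type scatter equation [17], used as Forster [18] uses isotropic position. Step 2 there is a near-equality case of the spectral bound for orthogonal representations that goes back to Lovász [19].

## B Rigidity of low-dimensional scores

All objects in this appendix depend on an index along which $d\to\infty$. We write $Z=O_P(a)$ if $|Z|/a$ is bounded in probability, and $Z=o_P(a)$ if it tends to zero in probability. *Deterministic* objects may depend on the index.

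Let $D=d-1$ and let $\mathbb S$ be the unit sphere of $\mathbb R^D$. For a function $\Psi$ from $\mathbb S$ to a Euclidean space, $\int\Psi$ is its mean under the uniform distribution and $\|\Psi\|^2=\int|\Psi|^2$. Assume
$$
1/d\le\rho=o(d^{-1/2}),\qquad n_+,n_-\ge d^{9/4}.
$$
Draw $u$ uniformly from $\mathbb S$. Given $u$, and for $\sigma=\pm1$, let $V_\sigma$ consist of $n_\sigma$ independent uniform points of $\{v\in\mathbb S:\langle u,v\rangle=\sigma\rho\}$.

Let $\hat A_\sigma\Psi$ be the average of $\Psi$ over $V_\sigma$, and let $A_\sigma\Psi(u)$ be its conditional expectation given $u$. Put
$$
R=\tfrac12(A_++A_-),\qquad B=\tfrac12(A_+-A_-),
$$
and define $\hat R$ and $\hat B$ in the same way from $\hat A_\pm$.

### B.1 Averages over the two layers

**Lemma B.1.** *Let $\Psi$ be deterministic, and let $\Psi_2$ be its spherical-harmonic component of degree two.*

*(i) $\hat R\Psi-R\Psi(u)$ and $\hat B\Psi-B\Psi(u)$ are $O_P(d^{-9/8}\|\Psi\|)$.*

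*(ii) $R$ annihilates odd functions, and*
$$
\Big\|R\Psi-\int\Psi-\frac{D\rho^2-1}{D-1}\,\Psi_2\Big\|=O(\|\Psi\|/d^2).
$$
*In particular, $\|R\Psi-\int\Psi\|=O(\|\Psi\|/d)$.*

*(iii) $\|B\Psi\|=O(\rho\|\Psi\|)$, and $B\Psi=\rho\Psi$ if $\Psi$ is linear.*

*Proof.* Each point of $V_\sigma$ is marginally uniform, and the points are independent given $u$. The mean squared sampling error is thus at most $\|\Psi\|^2/n_\sigma$, which gives (i).

By the Funk–Hecke formula and Laplace's integral representation [20, Chapter 2], $A_\sigma$ multiplies harmonics of degree $j$ by $\sigma^jP_j$, where
$$
P_j=\mathbb E\,\zeta^j,\qquad \zeta=\rho+\mathrm i\sqrt{1-\rho^2}\,\xi,
$$
and $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. So $R$ keeps the even degrees and $B$ keeps the odd ones. We have $P_1=\rho$ and $P_2=(D\rho^2-1)/(D-1)$. For $j\ge4$, $|P_j|\le\mathbb E(\rho^2+\xi^2)^2=O(d^{-2})$. This proves (ii).

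For odd $j$ we have $|\cos j\vartheta|\le j|\cos\vartheta|$, and hence
$$
|\operatorname{Re}\zeta^j|\le\rho\, j|\zeta|^{j-1}\le\frac{2\rho}{(1-|\zeta|^2)^2}=\frac{2\rho}{(1-\rho^2)^2(1-\xi^2)^2}.
$$
The second inequality follows by summing $j|\zeta|^{j-1}$ over all odd $j$. The density of $\xi$ is proportional to $(1-\xi^2)^{(D-4)/2}$, so the right side has expectation $O(\rho)$. This proves (iii). ∎

### B.2 Quadratic maps with rank-one values

**Lemma B.2.** *Let $\nu$ be a vector-valued function on $\mathbb S$ with $|\nu|\le1$, $\|\nu\|\to1$ and $|\int\nu\nu^\top|\to0$. Suppose that $\|\nu\nu^\top-Q\|\to0$ for a quadratic form $Q$ with values in the symmetric matrices. Then there are a linear map $M$ and signs $\chi:\mathbb S\to\{\pm1\}$ with $\int|\chi(v)\nu(v)-Mv|^2\to0$.*

*Proof.* Write $Q(v,v')$ for the symmetric bilinear form of $Q$, and let $v,v'$ be independent and uniform. For fixed $(i,j)\ne(0,0)$, the vector $iv+jv'$ has a uniform direction and squared length $i^2+j^2+o_P(1)$. Let $\nu_{i,j}$ be the value of $\nu$ at that direction. Then
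$$
Q(iv+jv')=(i^2+j^2)\,\nu_{i,j}\nu_{i,j}^\top+o_P(1),\qquad|\nu_{i,j}|=1+o_P(1).\tag{1}
$$
Put $a=\nu(v)$ and $a'=\nu(v')$. Since $\mathbb E\langle a,a'\rangle^2=|\int\nu\nu^\top|^2\to0$, these vectors are orthonormal up to $o_P(1)$.

The parallelogram law for $Q$ gives
$$
\nu_{1,1}\nu_{1,1}^\top+\nu_{1,-1}\nu_{1,-1}^\top=aa^\top+a'a'^\top+o_P(1).
$$
Evaluating both sides on unit vectors orthogonal to $a$ and $a'$ shows that $\nu_{1,1}=a\cos\vartheta+a'\sin\vartheta+o_P(1)$ for a random angle $\vartheta$. Since $2Q(v,v')=Q(v+v')-Q(v)-Q(v')$, we get
$$
2Q(v,v')=(aa^\top-a'a'^\top)\cos2\vartheta+(aa'^\top+a'a^\top)\sin2\vartheta+o_P(1).
$$
Now expand $Q(2v+v')=4Q(v)+4Q(v,v')+Q(v')$. Up to $o_P(1)$, its squared norm is
$$
(4+2\cos2\vartheta)^2+8\sin^22\vartheta+(1-2\cos2\vartheta)^2=25+12\cos2\vartheta .
$$
By (1) it is also $25+o_P(1)$. Thus $\cos2\vartheta=o_P(1)$, and $2Q(v,v')\nu(v')=\pm\nu(v)+o_P(1)$.

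By Fubini's theorem, we can fix $v'$ so that this still holds in probability over $v$. Set $Mv=2Q(v,v')\nu(v')$, and let $\chi(v)$ be the better sign.

It remains to pass to $L^2$. Every linear map satisfies $\int|Mv|^4\le3(\int|Mv|^2)^2$. Because $|Mv|\to1$ in probability, the Paley–Zygmund inequality shows that $\int|Mv|^2$ is bounded. The fourth moments are then bounded too, so convergence in probability implies convergence in $L^2$. ∎

### B.3 The rigidity theorem

**Theorem B.3.** *Let $g:\mathbb S\to\mathbb R^d$ be deterministic, bounded and measurable, and suppose that the preimage of every affine hyperplane is a null set. Let $f\in\mathbb R^d$ and $b\in\mathbb R$ be random, with arbitrary dependence on $(u,V_+,V_-)$. Define*
$$
z(v)=\langle f,g(v)\rangle+b-\sigma\qquad(v\in V_\sigma).
$$
*Assume that*

*(A1) $\mathbb E\,\hat R|z|=o(1/(\rho d))$;*

*(A2) $\langle f,g_0\rangle+b=\theta+o_P(1)$ for some deterministic $g_0\in\mathbb R^d$ and $\theta\ge1$.*

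*Then, for every deterministic $r\in\mathbb R^d$, the sign of $\langle f,r\rangle$ equals a function of $u$ alone with probability tending to one.*

*Proof.* Choose $\eta\to0$ with $\eta\ge1/d$ such that $\mathbb E\,\hat R|z|\le\varepsilon:=\eta/(\rho d)$. Note that $\varepsilon\le\eta$.

**Step 1: Normalization.** Let $G=(g,1)\in\mathbb R^{d+1}$ and $t_0=1-\sqrt\eta$. We claim that there is a positive definite matrix $T$ such that
$$
\gamma=\frac1{\max\{1,|TG|\}},\qquad\nu=\gamma\,TG\qquad\text{satisfy}\qquad\int\nu\nu^\top=\frac{t_0}{d+1}I.\tag{2}
$$
Let $\psi(t)=t$ for $0\le t\le1$ and $\psi(t)=1+\ln t$ for $t>1$. Over positive definite $S$, maximize
$$
\frac{t_0}{d+1}\ln\det S-\int\psi(G^\top SG).
$$
Fix $t_1\in(t_0,1)$. By the assumptions on $g$ and compactness, there is $h>0$ such that, for every unit vector $e$, we have $|\langle e,G\rangle|\ge h$ on a set of measure at least $t_1$. The objective is therefore at most $t_0\ln\lambda_{\max}(S)-t_1\ln(h^2\lambda_{\max}(S))$, which tends to $-\infty$ as $\lambda_{\max}(S)\to\infty$. The objective also tends to $-\infty$ if $S$ stays bounded and becomes singular. So a maximizer exists, and it satisfies
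$$
\frac{t_0}{d+1}S^{-1}=\int\frac{GG^\top}{\max\{1,G^\top SG\}} .
$$
Taking $T=S^{1/2}$ proves (2).

We have $|\nu|\le1$ and $\|\nu\|^2=t_0$. Since $|\nu|=1$ wherever $\gamma<1$, we have $\gamma=1$ on a set of measure at least $\sqrt\eta$. Hence $\omega:=\|\gamma\|\ge\eta^{1/4}$.

Write $T^{-1}(f,b)=\Lambda e$ with $\Lambda\ge0$ and $|e|=1$. Then
$$
\Lambda\langle e,\nu(v)\rangle=\gamma(v)\big(\langle f,g(v)\rangle+b\big)\quad\text{on }\mathbb S,\tag{3}
$$
and the right side equals $\gamma(v)(\sigma+z(v))$ on $V_\sigma$.

**Step 2: The embedding is nearly linear up to signs.** Multiply (3) by $\gamma$ and apply $\hat B$. By Lemma B.1,
$$
\Lambda\langle e,\hat B(\gamma\nu)\rangle=\hat R(\gamma^2)+O_P(\varepsilon)=\omega^2+O_P(\eta)=\omega^2(1+o_P(1)).
$$
The same lemma gives $\hat B(\gamma\nu)=O_P(\rho\omega)$. Therefore
$$
1/\Lambda=O_P(\rho/\omega).\tag{4}
$$
We will use twice that $\rho^2+\rho\varepsilon/\omega\le\rho^2+\eta^{3/4}/d=o(1/d)$.

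First, let $w$ be any deterministic function with $|w|\le1$. Multiplying (3) by $w$ and applying $\hat R$ gives
$$
\Lambda\langle e,\hat R(w\nu)\rangle=\hat B(w\gamma)+O_P(\varepsilon)=O_P(\rho\omega+\varepsilon).
$$
By (4) and Lemma B.1(i),
$$
\langle e,R(w\nu)(u)\rangle=o_P(1/d).\tag{5}
$$

Second, on $V_\pm$ we have $|\langle e,\nu\rangle|\le\gamma/\Lambda+\min\{1,|z|/\Lambda\}$, and so $\langle e,\nu\rangle^2\le2\gamma^2/\Lambda^2+2|z|/\Lambda$. With $\Psi=\nu\nu^\top$, this gives
$$
e^\top(\hat R\Psi)e=O_P(\rho^2+\rho\varepsilon/\omega)=o_P(1/d).
$$
On the other hand, (2) and Lemma B.1 give
$$
\hat R\Psi=\frac{t_0}{d+1}I-\frac1d\Psi_2(u)+o_P(1/d).
$$
Comparing the two displays shows that $e^\top\Psi_2(u)e=1+o_P(1)$. Hence $\liminf\|\Psi_2\|\ge1$. Since $\|\Psi\|\le1$ and $\Psi_2$ is an orthogonal projection of $\Psi$, we conclude that
$$
\|\Psi-\Psi_2\|\to0,\qquad\langle e,\nu(u)\rangle^2=1+o_P(1).
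$$

Apply Lemma B.2 with $Q=\Psi_2$. From now on, replace $\nu$ by $\chi\nu$ and $\gamma$ by $\chi\gamma$. This preserves (3), (4), (5) and $\|\gamma\|=\omega$. We obtain
$$
\nu(v)=Mv+\tilde\nu(v),\qquad\|\tilde\nu\|\to0,\qquad|Mu|=1+o_P(1),\qquad e=\chi'Mu+o_P(1),
$$
where $\chi'$ is a random sign.

**Step 3: The sign and the scale are deterministic.** Put $\mu=\int\gamma$. Negating $\gamma$, $\nu$, $M$ and $\chi'$ if necessary, assume $\mu\ge0$. Lemma B.1 gives $\hat B\nu=\rho(Mu+o_P(1))$. Applying $\hat B$ to (3) thus yields
$$
\Lambda\rho\,(\chi'+o_P(1))=\hat R\gamma+O_P(\varepsilon)=\mu+O_P(\eta).
$$
By (4), $\eta/(\Lambda\rho)=O_P(\eta/\omega)=o_P(1)$. So $\mu/(\Lambda\rho)=\chi'+o_P(1)$. As the left side is nonnegative, $\mu>0$ for large $d$, and
$$
e=Mu+o_P(1),\qquad\Lambda\rho/\mu=1+o_P(1),\qquad\omega/\mu=O(1).\tag{6}
$$
The last statement follows from the second and (4), because $\omega/\mu$ is deterministic.

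**Step 4: Linear functions of $u$ can be read from $f$.** Let $\beta\in\mathbb S$ be deterministic. Put
$$
w(v)=\operatorname{sign}\langle\beta,v\rangle,\qquad t=\langle u,\beta\rangle=O_P(d^{-1/2}),\qquad\kappa=\int|\langle\beta,v\rangle|=\Theta(d^{-1/2}).
$$
The number $\kappa$ does not depend on $\beta$, and $\int wv=\kappa\beta$.

By symmetry, $R(wv)(u)$ lies in the span of $u$ and $\beta$. Its component along $u$ is $\rho\,Bw(u)=O_P(\rho^2)=o_P(1/d)$. So, for a scalar $\alpha=\alpha(u)$,
$$
R(wv)(u)=\alpha(\beta-tu)+\rho\,Bw(u)\,u .
$$
The inner product of the left side with $\beta$ is $R$ applied to $|\langle\beta,\cdot\rangle|$, a function of norm $D^{-1/2}$. By Lemma B.1(ii) it equals $\kappa+O_P(d^{-3/2})$. Hence $\alpha(1-t^2)=\kappa+O_P(d^{-3/2})$, and $\alpha/\kappa=1+O_P(1/d)$.

Lemma B.1(ii) also gives $R(w\tilde\nu)(u)=\int w\tilde\nu+o_P(1/d)$. Moreover, $\int w\nu=\kappa M\beta+\int w\tilde\nu$ with $\int w\tilde\nu=o(1)$. Combining these facts,
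$$
R(w\nu)(u)=\frac\alpha\kappa\int w\nu-\alpha t\,Mu+o_P(1/d).
$$
Since $R$ annihilates $Mv$, we also have $R\nu(u)=\int\nu+o_P(1/d)$. Take inner products with $e$ and use (5) and (6):
$$
\Big\langle e,\int w\nu\Big\rangle=\kappa t+o_P(1/d),\qquad\Big\langle e,\int\nu\Big\rangle=o_P(1/d).
$$

Let $\bar g=\mu^{-1}\int\gamma g$. Multiply both relations by $\Lambda/\mu$ and use (3) and (6). The second relation becomes
$$
\langle f,\bar g\rangle+b=o_P(1/(\rho d)).\tag{7}
$$
From the first, subtract (7) multiplied by $\mu^{-1}\int w\gamma$, a factor of absolute value at most $\omega/\mu=O(1)$. This eliminates $b$ and leaves
$$
\Big\langle f,\frac1\mu\int w\gamma\,(g-\bar g)\Big\rangle=\frac{\kappa t}\rho+o_P(1/(\rho d)).\tag{8}
$$

**Step 5: No direction is left.** For unit vectors $(\beta_0,\beta)\in\mathbb R\times\mathbb R^D=\mathbb R^d$, define
$$
\Phi(\beta_0,\beta)=\frac{\beta_0}\theta(g_0-\bar g)+|\beta|\,\frac{\rho\sqrt D}{\kappa\mu}\int\operatorname{sign}\langle\beta,v\rangle\,\gamma\,(g-\bar g)\ \in\mathbb R^d .
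$$
This map is odd, and it is continuous by dominated convergence. By (A2), (7) and (8), along every deterministic sequence of unit vectors,
$$
\langle f,\Phi(\beta_0,\beta)\rangle=Z+o_P(1),\qquad Z=\beta_0+\sqrt D\,\langle u,\beta\rangle.\tag{9}
$$

The theorem is trivial for $r=0$, so let $r\ne0$. The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$ has a zero [21]. Apply it to the projection of $\Phi$ onto $r^\perp$. We obtain a deterministic $(\beta_0,\beta)$ with $\Phi(\beta_0,\beta)=\lambda r$, and by oddness we may take $\lambda\ge0$.

Every subsequential limit law of $Z$ is either a nondegenerate Gaussian or a point mass at $\pm1$. None has an atom at zero. By (9), with probability tending to one, $\lambda\langle f,r\rangle$ is nonzero and has the sign of $Z$. Since $Z$ is a function of $u$, the proof is complete. ∎

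## C Proof of total mismatch

### C.1 A family of retrieval problems

We keep the notation $\mathbb S$, $\rho$, $u$ and $V_\pm$ of Appendix B. Fix an integer $K\ge2$ and a number $a\in(0,\frac12)$. Let $\pi_1\ge\pi_2$ be bounded away from zero, with $\pi_1+(K-1)\pi_2+2a=1$. For an integer $N$ with $2\le N\le\sqrt d$, put
$$
n_+=\lceil d^{9/4}\rceil,\qquad n_-=Nn_+,\qquad s=\tfrac12\ln N .
$$

**The continuous version.** The molecules are the points of $\mathbb S$ together with $K$ heads $h_1,\dots,h_K$. A spectrum is a tuple $(J,u,V_+,V_-)$, where $J$ is uniform on $\{1,\dots,K\}$ and independent of the rest. Its candidates are the heads and the points of $V_+\cup V_-$. For large $d$ there are at most $d^3$ of them. The posterior is
$$
p(h_J)=\pi_1,\qquad p(h_j)=\pi_2\quad(j\ne J),\qquad p(v)=a/n_\sigma\quad(v\in V_\sigma).
$$

Let $q^\circ$ agree with $p$ on $V_\pm$ and give mass $(1-2a)/K$ to every head. With $b_0=\ln(a/\sqrt{n_+n_-})$, we have
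$$
\ln q^\circ(v)=b_0+\sigma s\quad(v\in V_\sigma),\qquad\ln q^\circ(h_j)=b_0+\theta s .\tag{10}
$$
The second equation defines $\theta$. For large $d$, we have $\theta\ge1$ and $\theta s=O(\ln d)$. Thus $q^\circ$ is the softmax of the *reference logits*, which are $\theta s$ on the heads and $s\langle u,v\rangle/\rho$ at $v$.

**The finite version.** Partition $\mathbb S$ into finitely many Borel cells of small diameter, and fix a representative point in each. The molecules are now the heads and the cells. The spectrum records $J$ and the cells of $u$ and of the points of $V_+$ and $V_-$. We condition on the event that the points of $V_+\cup V_-$ occupy distinct cells, and define the posterior as before.

Choose the cells so small that this event fails with probability at most $d^{-3}$, and that the reference logits, evaluated at the representatives, have excess loss at most $\mathrm{KL}(p\|q^\circ)+d^{-2}$. The next two lemmas concern this finite problem.

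**Lemma C.1 (Reference model).** *If $2\tau s\le\rho$ and $d$ is large, some normalized $d$-dimensional model at temperature $\tau$ has excess loss at most $\mathrm{KL}(p\|q^\circ)+d^{-2}$.*

*Proof.* We have $\tau=O(\rho)$, so $\tau\theta s\to0$. The expression
$$
\Big(\frac{\tau\theta s}{1-\cos\varphi}\Big)^2+\Big(\frac{\tau s}{\rho\sin\varphi}\Big)^2
$$
is therefore less than $1$ at $\varphi=\pi/2$, and it tends to infinity as $\varphi\downarrow0$. It equals $1$ for some $\varphi$, so there is an angle $\varphi'$ with
$$
\cos\varphi'\,(1-\cos\varphi)=\tau\theta s,\qquad\sin\varphi'\sin\varphi=\tau s/\rho .
$$
At the representatives, set $f=(\cos\varphi',u\sin\varphi')$, $g(v)=(\cos\varphi,v\sin\varphi)$ and $g(h_j)=(1,0)$. These unit vectors produce the reference logits up to an additive constant. ∎

**Lemma C.2 (Small loss hides the correct head).** *Consider a sequence of these problems with $d\to\infty$, and arbitrary $d$-dimensional models with excess losses $\mathcal E$. If*
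$$
\mathcal E+\sqrt{\mathcal E}+\sum_cp(c)\Big|\ln\frac{p(c)}{q^\circ(c)}\Big|=o\Big(\frac s{\rho d}\Big),\tag{11}
$$
*then, for fixed $k$, the head $h_J$ is ranked among the first $k$ candidates with probability at most $k/K+o(1)$.*

*Proof.* Extend the model to the continuous version by making it constant on cells, and set $f=0$ when two listed points share a cell. The extension has $\mathbb E\,\mathrm{KL}(p\|q)\le\mathcal E+d^{-2}$, and the probability in question changes by at most $d^{-3}$.

For any two distributions, $\ln t\le t-1$ and Pinsker's inequality give
$$
\sum p\,\Big|\ln\frac pq\Big|=\mathrm{KL}(p\|q)+2\sum p\,\Big(\ln\frac qp\Big)_+\le\mathrm{KL}(p\|q)+\sqrt{2\,\mathrm{KL}(p\|q)} .
$$
Together with Jensen's inequality, (11) and $1/d=o(s/(\rho d))$, this shows that
$$
\mathbb E\sum_cp(c)\,\frac1s\Big|\ln\frac{q(c)}{q^\circ(c)}\Big|=o\Big(\frac1{\rho d}\Big).\tag{12}
$$

Divide $f$ by $s\tau$, and choose the random offset $b$ so that $\langle f,g(c)\rangle+b=(\ln q(c)-b_0)/s$ for all candidates. Each layer has posterior mass $a$, spread uniformly, and $p(h_1)\ge\pi_2$. So (10) and (12) give (A1) and (A2) with $g_0=g(h_1)$.

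To meet the hyperplane condition of Theorem B.3, add a small positive multiple of $(v,v_1^2)\in\mathbb R^d$ to $g(v)$. The functions $1,v_1,\dots,v_D,v_1^2$ are linearly independent on $\mathbb S$. Within each cell, the preimage of an affine hyperplane thus lies in the zero set of a polynomial that does not vanish identically on $\mathbb S$, and is null. Since $f$ takes finitely many values, a small enough multiple preserves (A1). We do not change $f$, $b$ or the heads.

Apply Theorem B.3 to the finitely many vectors $r=g(h_i)-g(h_j)$. With probability tending to one, the order of the heads is a function of $u$ and of the tie-breaking randomness. The index $J$ is uniform and independent of both. Hence $h_J$ is among the first $k$ heads with probability at most $k/K+o(1)$. ∎

### C.2 Proof of Theorem 3.1

Use the problem above with
$$
K=\lceil4k/\delta\rceil,\quad a=\frac\delta8,\quad\pi_1=1-\frac\delta2,\quad\pi_2=\frac\delta{4(K-1)},\quad N=\lfloor\sqrt d\rfloor,\quad\rho=\frac1d .
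$$
Part (a) is immediate. For (b), note that $\mathrm{KL}(p\|q^\circ)\le\ln K$ and that $\tau\le1/(d\ln d)$ implies $2\tau s\le\rho$. Lemma C.1 then gives excess loss at most $\ln K+1$.

Suppose that (c) fails for all choices of $C$ and $d_0$. Then there is a sequence of models with $d\to\infty$, $\mathcal E=o(\ln d)$ and $\mathrm{HR@}k>\delta$. Here $s/(\rho d)=s\sim\frac14\ln d$, and the sum in (11) does not depend on $d$. So Lemma C.2 applies, and
$$
\mathrm{HR@}k\le\mathbb P(Y\ne h_J)+\frac kK+o(1)\le\frac{3\delta}4+o(1).
$$
This is a contradiction. Increasing $C$ preserves (c), so one constant serves for both (b) and (c). ∎

## D Proof of the guarantee for all metrics

Write $r_x=p_x-q_x$. Sums over $c$ range over $\mathcal C(X)$.

**Lemma D.1.** *Under the assumptions of Theorem 3.2, every map $\phi$ from molecules to unit vectors of a Euclidean space satisfies $\mathbb E\big|\sum_cr_X(c)\phi(c)\big|\le\Delta$.*

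*Proof.* Let $a(x)$ be a unit vector in the direction of $\sum_cr_x(c)\phi(c)$, chosen arbitrarily if the sum is zero. Put $t=\langle a(x),\phi(c)\rangle$ and $s=\langle f(x),g(c)\rangle$. We must bound $\mathbb E\sum_cr\,t$.

Let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries. Move all embeddings simultaneously along great circles with initial velocities
$$
\xi(x)=(I-f(x)f(x)^\top)\Gamma a(x),\qquad\zeta(c)=(I-g(c)g(c)^\top)\Gamma\phi(c).
$$
At time zero,
$$
s'=\langle\xi,g\rangle+\langle f,\zeta\rangle,\qquad s''=2\langle\xi,\zeta\rangle-(|\xi|^2+|\zeta|^2)s .
$$
Local minimality gives, for every $\Gamma$,
$$
0\le L''=-\frac1\tau\,\mathbb E\sum_cr\,s''+\frac1{\tau^2}\,\mathbb E\operatorname{Var}_{q_X}(s').
$$
Averaging over $\Gamma$, we have
$$
\mathbb E_\Gamma|\xi|^2=\mathbb E_\Gamma|\zeta|^2=d-1,\qquad\mathbb E_\Gamma\langle\xi,\zeta\rangle=(d-2+s^2)\,t,\qquad\mathbb E_\Gamma(s')^2\le4 .
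$$
Therefore
$$
\mathbb E\sum_cr\,\big[(d-1)(t-s)-(1-s^2)t\big]\le\frac2\tau .
$$
Since $\sum_c|r|\le2$, it follows that
$$
\mathbb E\sum_cr\,t\le\mathbb E\sum_cr\,s+\frac{2+2/\tau}{d-1}.
$$
Finally, $s-\tau\ln q_x(c)$ does not depend on $c$, and $\sum_cr=0$. Hence
$$
\mathbb E\sum_cr\,s=\tau\,\mathbb E\sum_c(p_X-q_X)\ln q_X=\tau\big(\mathbb E\,H(q_X)-L\big).\qquad∎
$$

**Proof of Theorem 3.2.** The bound on $\Delta$ follows from $H(q_x)\le\ln l$ and $L\ge0$.

Suppose that a utility has the form $U(o,c)=\langle\psi(o),\phi(c)\rangle$, where $o$ is the decision and $|\phi(c)|=1$. Let $o^\star$ be the Bayes decision and $\hat o$ the plug-in decision. Because $\hat o$ is optimal under $q_x$,
$$
\sum_cp_x(c)\big[U(o^\star,c)-U(\hat o,c)\big]\le\Big\langle\psi(o^\star)-\psi(\hat o),\sum_cr_x(c)\phi(c)\Big\rangle .
$$
By Lemma D.1, the regret is at most $\Delta$ times the diameter of the range of $\psi$.

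For HR@$k$, let $\phi(c)$ be a standard basis vector and $\psi(o)$ the indicator vector of the returned set. The diameter is at most $\sqrt{2k}$.

The three fingerprint utilities are nonnegative positive semidefinite kernels on $\{0,1\}^m$ with unit diagonal. For cosine similarity this is immediate. Bitwise accuracy is the probability that two vectors agree in a random coordinate. Tanimoto similarity is the probability that their supports have the same first element in a random order [22]. Both are thus averages of equality kernels. As in [1], the zero vector has cosine and Tanimoto similarity one to itself and zero to all others, which preserves these properties.

In each of the three cases we can take $\psi=\phi$ to be a feature map of the kernel. Its values are unit vectors with nonnegative inner products, so the diameter is at most $\sqrt2$. ∎

## E Proof of the worst-case regret of global minimizers

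The upper bound in Theorem 3.3 follows from Theorem 3.2 when $\tau\le1$, and is trivial when $\tau>1$. For the lower bound we split at $\tau=(d\ln l)^{-1/2}$, where $\tau\ln l=1/(\tau d)$. In each range it suffices to match the larger of the two terms.

### E.1 Low temperature

Let $\tau\le(d\ln l)^{-1/2}$. For $\eta\in(0,\frac12)$, use the problem of Appendix C.1 with
$$
K=N=2,\qquad a=\tfrac14,\qquad\rho=\max\{\tau,1/d\},\qquad\pi_{1}=\frac{1+\varepsilon}4,\qquad\pi_{2}=\frac{1-\varepsilon}4,\qquad\varepsilon=\frac\eta{\rho d}.
$$
Then $\rho=o(d^{-1/2})$ and $2\tau s\le\rho$. Also $\mathrm{KL}(p\|q^\circ)\le\varepsilon^2/2$, and the sum in (11) is at most $\varepsilon$. By Lemma C.1, every global minimizer has $\mathcal E\le\varepsilon^2/2+d^{-2}$.

Condition (11) therefore holds along every sequence with $\eta\to0$ and $d\to\infty$. Consequently, there are absolute constants $\eta$ and $d_0$ such that, for $d\ge d_0$, every global minimizer ranks $h_J$ first with probability at most $3/4$. Otherwise we could extract a sequence contradicting Lemma C.2.

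Every other candidate has posterior at most $\pi_1-\varepsilon/2$. The regret is thus at least
$$
\frac\varepsilon8=\frac\eta8\min\Big\{1,\frac1{\tau d}\Big\}.
$$

For the last statement of the theorem, suppose that $\tau d\to0$. Use the parameters of Appendix C.2 with $k=1$, except that $\rho=\max\{2\tau s,1/d\}$. Minimizers have $\mathcal E=O(1)$ by Lemma C.1, while $s/(\rho d)=\min\{1/(2\tau d),s\}\to\infty$. By Lemma C.2, their regret is eventually at least $1-2\delta$, and $\delta$ is arbitrary.

### E.2 High temperature

Let $\tau\ge(d\ln l)^{-1/2}$. We first choose a model, and then a posterior for which that model is globally optimal.

**Step 1: Parameters.** Let $K$ be the least integer $K\ge27$ for which $\mu:=(K+9)^{-1/2}\le\frac15\tau\ln l$. Put $A=e^{2\mu/\tau}$ and $n=\lceil A^2/K\rceil$.

If $K>27$, minimality gives $K+8<25/(\tau\ln l)^2\le25d/\ln l\le d$ for large $d$. It also gives $\mu\ge\frac16\tau\ln l$, and hence $A\ge l^{1/3}\ge d\ge K$. So, whether or not $K=27$,
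$$
K+1\le d,\qquad K\le27A,\qquad A^2\le l^{4/5},\qquad\tfrac16\min\{1,\tau\ln l\}\le\mu\le\tfrac16 .
$$

**Step 2: Candidates and the reference model.** The molecules are the tuples $(i,\sigma,j,b)$ with $0\le i\le K$, $1\le j\le n$ and $\sigma,b\in\{\pm1\}$. Two molecules that differ only in $b$ form a *pair*. A spectrum consists of independent uniform variables
$$
I\in\{0,\dots,K\},\qquad\sigma_0,\dots,\sigma_K,\,a\in\{\pm1\},\qquad j_0,\dots,j_K\in\{1,\dots,n\}.
$$
Its candidates are:

- the *head* pair $(I,\sigma_I,j_I,\pm1)$;
- the *near* pairs $(i,\sigma_i,j_i,\pm1)$ for $i\ne I$;
- the *far* pairs $(i,-\sigma_i,j,\pm1)$ for $i\ne I$ and all $j$.

There are $2(1+K+Kn)\le4d+2l^{4/5}\le l$ candidates.

With orthonormal vectors $e_0,\dots,e_K\in\mathbb R^d$, define the normalized model
$$
g^\circ(i,\sigma,j,b)=\sigma e_i,\qquad f^\circ=3\mu\sigma_Ie_I+\mu\sum_{i\ne I}\sigma_ie_i .
$$
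Its softmax $q^\circ$ gives the head, near and far candidates total masses in the ratio $A^2:KA:Kn$. We have $Kn\ge A^2$, and the three terms sum to at most $2A^2+2KA\le56A^2$. The head mass and the far mass are therefore each at least $1/56$.

**Step 3: The posterior.** Let $\alpha_\pm=\frac\mu2(1\pm3/K)$. For $c=(i,\sigma,j,b)$, define
$$
r(c)=\begin{cases}(3\mu+ab)/2&\text{if $c$ is a head candidate},\\ \alpha_-/2&\text{if $c$ is near},\\-\alpha_+/(2n)&\text{if $c$ is far}.\end{cases}
$$
These values sum to zero. Put $p=q^\circ+\lambda r$ with $\lambda=\mu/56$. On the head pair, $q^\circ\ge1/112\ge\lambda/2$. On far candidates,
$$
q^\circ\ge\frac1{112Kn}\ge\frac{\mu^2}{112n}\ge\frac{\lambda\alpha_+}{2n}.
$$
So $p$ is a probability distribution.

**Step 4: A certificate of global optimality.** For any assignment $g$ of unit vectors to the molecules, let $W=\sum_cr(c)g(c)$. We claim that $\mathbb E|W|^2\le1$. Decompose
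$$
g(i,\sigma,j,b)=g_0(i)+\sigma g_1(i)+g_2(i,\sigma,j)+b\,g_3(i,\sigma,j),
$$
where $g_2$ has mean zero over $j$. The four terms are orthogonal under the uniform distribution on molecules, so their mean squares satisfy $\sum_{t=0}^3\|g_t\|^2=1$. Correspondingly, $W=W_0+W_1+W_2+W_3$, where
$$
\begin{aligned}
W_0&=3\mu\Big(g_0(I)-\frac1K\sum_{i\ne I}g_0(i)\Big),&
W_1&=3\mu\sigma_Ig_1(I)+\mu\sum_{i\ne I}\sigma_ig_1(i),\\
W_2&=3\mu\,g_2(I,\sigma_I,j_I)+\alpha_-\sum_{i\ne I}g_2(i,\sigma_i,j_i),&
W_3&=a\,g_3(I,\sigma_I,j_I).
\end{aligned}
$$
Reveal $I$, the signs $\sigma_i$, the indices $j_i$ and finally $a$, in that order. Each of $W_1,W_2,W_3$ has mean zero given the preceding stages, so the four terms are orthogonal. By the triangle inequality for $W_0$ and independence for the others,
$$
\begin{aligned}
\mathbb E|W_0|^2&\le36\mu^2\|g_0\|^2,&\mathbb E|W_1|^2&=(9+K)\mu^2\|g_1\|^2,\\
\mathbb E|W_2|^2&=(9\mu^2+K\alpha_-^2)\|g_2\|^2,&\mathbb E|W_3|^2&=\|g_3\|^2 .
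\end{aligned}
$$
Every coefficient is at most one, which proves the claim.

For $g=g^\circ$ we have $W=f^\circ$. Using $\sum_cr(c)=0$, every normalized model therefore satisfies
$$
\begin{aligned}
L(f,g)-L(f^\circ,g^\circ)&=\mathbb E\sum_c(q^\circ+\lambda r)\ln\frac{q^\circ}q\\
&=\mathbb E\,\mathrm{KL}(q^\circ\|q)+\frac\lambda\tau\big(1-\mathbb E\langle f,W\rangle\big)\ \ge\ \mathbb E\,\mathrm{KL}(q^\circ\|q).
\end{aligned}
$$

**Step 5: The regret.** By Step 4, every global minimizer has $q=q^\circ$. It ties the two head molecules and ranks them above all other candidates. Their posteriors differ by $\lambda$, so its regret is at least
$$
\frac\lambda2\ge\frac1{672}\min\{1,\tau\ln l\}.
$$
Together with Appendix E.1, this proves Theorem 3.3. ∎
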